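# Throughput Optimal Local Routing over Overlapping Tunnels with FIFO, Processor Sharing or MaxWeight Forwarding

Claude

*Autonomous unpublished manuscript*

**Abstract.** An overlay of routers sends packets through *tunnels*, which are fixed paths of legacy *forwarders*. Paschos and Modiano gave a distributed, maximally stable routing policy for wired tunnels that do not overlap, and left overlapping tunnels and wireless links open. We give a policy that uses the same local information and is maximally stable for every topology and every pattern of overlap in two cases. In the first, links do not interfere, and each shared link serves its tunnels by FIFO or by proportional processor sharing. In the second, links may interfere, are activated by MaxWeight, and serve the longest tunnel queue first. Arrivals and channel states are bounded and i.i.d. over time, and the underlay carries only overlay traffic. The routers need to know which case applies, and nothing else about the underlay. We also show that some condition on the forwarders is necessary: with Round Robin or strict priority on shared links, there is a wired network in which no local policy is maximally stable.

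## I. Introduction

Backpressure routing [2] supports every feasible traffic demand, but every node has to run it. In a legacy network it may be possible to upgrade only a few nodes. These *routers* form an overlay whose links, the *tunnels*, are paths of *forwarders* that follow fixed rules. A router decides what enters a tunnel. It neither sees nor controls what happens inside.

Paschos and Modiano [1] proved that a threshold version of backpressure, BP-T, is maximally stable in such an overlay. BP-T is *local*: the decision for a tunnel uses only the queues at its two ends and the number of packets in flight on it. Their theorem allows any work-conserving scheduling at the forwarders. It requires constant link capacities and tunnels that share no link after their first hop. They name overlapping tunnels and wireless transmissions as open problems. In both, tunnels compete for resources that the routers cannot identify.

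Heuristics for overlapping tunnels appear in [1] and [3]. Rai, Singh and Modiano [4] exhibit by simulation a FIFO network in which the heuristic of [3] is unstable. They propose two optimal policies. One is centralized, knows the underlay topology, and assumes a universally stable discipline, which FIFO is not. The other is distributed but reads the underlay queue lengths, and its versions with estimated lengths are evaluated by simulation. The delay-constrained routing of [5] relies on link prices. The policies of [6] observe the actions or queues of the uncontrollable nodes, and that of [7] needs estimates of their state. To our knowledge, no local policy has been proved maximally stable for general overlaps.

*We prove that replacing the fixed threshold of BP-T by an adaptive one gives a local, maximally stable policy for arbitrary overlaps, under the disciplines in the first two rows below. Under those in the last row, no local policy has this guarantee.*

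| Service of tunnels on shared links | Links | Local maximal stability |
|---|---|---|
| FIFO or proportional processor sharing, in any mix | random rates, no interference | on every network (Theorem 2) |
| Longest Queue First | random rates, any interference, MaxWeight activation | on every network (Theorem 2) |
| Round Robin or strict priority | constant rates | impossible on some network (Theorem 3) |

These are the five disciplines named in [1], here applied to tunnels. The order of packets within a tunnel remains arbitrary, so the first row includes the whole setting of [1]. The second row includes wired Longest Queue First networks as well as wireless ones.

Several ideas come from earlier work. The threshold rule and the use of a multi-slot drift are from [1]. Massoulié and Roberts [8] describe the equilibria of fixed end-to-end windows under FIFO and Longest Queue First, in which link queues act as prices; see also [9], [10]. A window equal to weight times rate is the "willingness to pay" of [11], and our logarithmic potential for it parallels the analysis of proportional response in [12]. Our fluid estimate adapts Bramson's entropy method [13], [14], which was applied to closed networks in [15]. For MaxWeight it uses a Lyapunov function of the kind found in [16]. Powers of queue lengths are standard weights [17]. The contribution here is to make these ideas work together in the stochastic packet model, with no tuning parameter and no common time scale among the routers. The proofs are self-contained.

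## II. System Model

### A. Tunnels and Links

The physical network is a finite directed graph $(\mathcal N,\mathcal L)$ with routers $\mathcal V\subseteq\mathcal N$ and a set $\mathcal E$ of tunnels. Tunnel $p$ is an acyclic path from router $i_p$ to router $j_p$ whose inner nodes are forwarders. A direct link between routers counts as a tunnel. Tunnels may share links in any way. Every link lies on some tunnel, and there is no other traffic.

Time is slotted. The channel state in slot $t$ is a nonempty set $S(t)\subseteq\{0,\dots,R\}^{\mathcal L}$ of feasible rate vectors, from which the underlay picks one vector $r(t)$. The set of mean rate vectors and its support function are
$$
\Gamma=\sum_S \mathbb P(S(t)=S)\,\mathrm{conv}(S),\qquad 
\Phi(v)=\max_{C\in\Gamma}C\cdot v=\mathbb E\max_{r\in S(t)}r\cdot v .
$$
We assume that each link has positive rate in some vector of $\Gamma$. The links *do not interfere* if $S(t)$ always has a single element. In that case we write $C_\ell=\mathbb E\,r_\ell(t)>0$.

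### B. Queues

There are finitely many sessions, each with one destination router. Let $\mathcal I$ be the set of pairs $(i,c)$ such that router $i$ is not the destination of session $c$ but can reach it through tunnels. For $(i,c)\in\mathcal I$, let $Q_i^c(t)$ be the backlog at the start of slot $t$. Let $A_i^c(t)\le A_{\max}$ be the number of exogenous arrivals, with mean $\lambda_i^c$. At the destination we put $Q_i^c\equiv0$. The pairs $(A(t),S(t))$ are i.i.d. over slots, and no decision anticipates their future values.

Tunnel $p$ may carry the sessions $c$ for which $(i_p,c)\in\mathcal I$ and $j_p$ is, or can reach, the destination. Call this set $\mathcal C_p$.

Each link has a queue. Let $X_{\ell p}(t)$ be the number of packets of tunnel $p$ waiting for link $\ell$. The link and tunnel backlogs are
$$
X_\ell(t)=\sum_{p\ni\ell}X_{\ell p}(t),\qquad F_p(t)=\sum_{\ell\in p}X_{\ell p}(t).
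$$
In slot $t$, link $\ell$ transmits $\min\{r_\ell(t),X_\ell(t)\}$ packets. Router $i_p$ *injects* $\mu_p^c(t)$ of its session $c$ packets into the queue of the first link of $p$, and $\phi_p^c(t)$ such packets leave the last link. Packets join their new queues at the end of the slot. Omitting the superscript $c$ means summing over it. Thus
$$
Q_i^c(t+1)=Q_i^c(t)-\sum_{p:i_p=i}\mu_p^c(t)+\sum_{p:j_p=i}\phi_p^c(t)+A_i^c(t),\tag{1}
$$
$$
F_p(t+1)=F_p(t)+\mu_p(t)-\phi_p(t).\tag{2}
$$
The queue of a first link is a transmit buffer inside the router. Its contents count toward $F_p$, and it is scheduled like any other link queue.

### C. Scheduling on Shared Links

The following disciplines determine how many packets of each tunnel a link serves. Which packets of that tunnel are sent is arbitrary, and so is all tie-breaking.

- **FIFO.** Each arriving packet creates a token labeled with its tunnel. Tokens are served in order of arrival, and each sends one packet of its tunnel. Ordinary packet FIFO is a special case.
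- **HLPPS** (head-of-line proportional processor sharing). Over every interval of slots, the service of tunnel $p$ is within a constant $\Delta$ of $\sum_t\min\{r_\ell(t),X_\ell(t)\}X_{\ell p}(t)/X_\ell(t)$, where $0/0=0$. The constant allows for rounding to whole packets.
- **LQF** (Longest Queue First). Packets are taken one at a time from a tunnel that currently has the most packets waiting at the link.

We consider two kinds of underlay.

**Case A.** The links do not interfere, and each link is FIFO or HLPPS.

**Case B.** Each link is LQF, and $r(t)$ maximizes $\sum_\ell r_\ell\max_pX_{\ell p}(t)$ over $r\in S(t)$. This MaxWeight condition is void when the links do not interfere.

On a link used by a single tunnel, every work-conserving discipline is FIFO in the above sense. A router can also serve its own transmit buffers in FIFO order. Hence the model of [1] belongs to Case A.

## III. The Routing Problem

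**Definition 1 (Stability).** Let $Y(t)=\sum_{i,c}Q_i^c(t)+\sum_pF_p(t)$. The network is stable if
$$\limsup_{n\to\infty}\frac1n\sum_{t=0}^{n-1}\mathbb E\,Y(t)<\infty .$$

A policy is *maximally stable* if the closure of the set of rate vectors that it stabilizes contains every vector stabilized by any policy.

**Definition 2 (Local Policy).** A policy is local if it does not depend on the arrival statistics, and each router $i$ uses only the histories of its own arrivals and queues, the histories of $F_p$ and $(Q_{j_p}^c)_c$ for the tunnels $p$ leaving $i$, and independent random bits.

Let $\Lambda$ be the set of $\boldsymbol\lambda\in\mathbb R_+^{\mathcal I}$ for which there are $C\in\Gamma$ and flows $f_p^c\ge0$, $c\in\mathcal C_p$, such that
$$
\lambda_i^c\le\sum_{p:i_p=i}f_p^c-\sum_{p:j_p=i}f_p^c\quad\text{for all }(i,c)\in\mathcal I,\tag{3}
$$
$$
\sum_{p\ni\ell}\sum_cf_p^c\le C_\ell\quad\text{for all }\ell\in\mathcal L.\tag{4}
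$$
Stability under any policy and any link scheduling requires $\boldsymbol\lambda\in\Lambda$, by the usual argument [18]. Indeed, $\mathbb E\,Y(t)$ is then bounded along a sequence of times, and any limit point of the expected average flows and link rates along that sequence satisfies (3) and (4).

Let $\Lambda^\circ$ be the set of $\boldsymbol\lambda\ge0$ such that $\boldsymbol\lambda+\epsilon\mathbf 1\in\Lambda$ for some $\epsilon>0$. Its closure is $\Lambda$. A policy that stabilizes all of $\Lambda^\circ$ is therefore maximally stable.

## IV. The Adaptive Threshold Policy

---

**Backpressure with Adaptive Thresholds (BP-AT)**

In slot $t$, router $i=i_p$ does the following for each tunnel $p$ leaving it, where $j=j_p$.

1. Compute the weight
$$w_p(t)=\max\Big\{0,\ \max_{c\in\mathcal C_p}\big[Q_i^c(t)^{1/4}-Q_j^c(t)^{1/4}\big]\Big\}.\tag{5}$$

2. Set the threshold
$$T_p(t)=\begin{cases}w_p(t)z_p(t)+\sqrt{w_p(t)}&\text{in Case A,}\\ w_p(t)&\text{in Case B.}\end{cases}\tag{6}$$
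Here $z_p$ is a moving average of the tunnel output, with $z_p(0)=0$ and
$$z_p(t+1)=z_p(t)+\frac{\phi_p(t)-z_p(t)}{(1+w_p(t))^2}.\tag{7}$$

3. If $F_p(t)<T_p(t)$, inject $\lceil T_p(t)-F_p(t)\rceil$ packets of a session attaining the maximum in (5), or as many as remain. Tunnels leaving the same router take their turns in any order.

---

By (2), $\phi_p$ can be computed from $F_p$, so BP-AT is local. In Case B the test in step 3 resembles the heuristics of [1], [3], with fourth roots in place of queue lengths.

**Lemma 1 (Bounds on Tunnel Backlogs).** *Under BP-AT, $T_p(t)\le(R+1)w_p(t)+1$. If packets are injected into $p$ in slot $t$, then $F_p(t+1)\le T_p(t)+1$. Otherwise $F_p(t+1)\le F_p(t)$.*

*Proof.* By (7), $0\le z_p\le R$. Also $\sqrt w\le w+1$. The remaining claims follow from step 3 and (2). ∎

**Theorem 2 (Maximal Stability of BP-AT).** *Consider any network as in Section II, with arbitrarily overlapping tunnels, whose underlay is in Case A or Case B. Under BP-AT, for every $\boldsymbol\lambda\in\Lambda^\circ$, every initial backlog and every integer $k\ge1$,*
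$$
\limsup_{n\to\infty}\frac1n\sum_{t=0}^{n-1}\mathbb E\,[Y(t)^k]<\infty .
$$
*In particular, the throughput region is $\Lambda$ and BP-AT is maximally stable.*

The proof is in Appendix A. The intuition for Case A is that a tunnel holding $w_pz_p$ packets and delivering at rate $z_p$ has delay $w_p$. If its delay is smaller, its output exceeds $z_p$ and the threshold rises. If its delay is larger, the threshold falls. The link delays thus become dual variables for the problem of maximizing $\sum_pw_p\phi_p$ under the hidden capacity constraints. In Case B the longest tunnel queue at each link plays the same role.

The fourth root separates the time scales. When the largest router queue is about $M^4$, link queues evolve over $M$ slots, the averages $z_p$ of the heavily weighted tunnels evolve over $M^2$ slots, and the weights barely move in $M^3$ slots.

## V. Limits of Local Routing

Without overlaps, the forwarding discipline has no effect on maximal stability [1]. With overlaps, a discipline can hide congestion from the router that has to react to it. Under *Round Robin*, a link visits its nonempty tunnel queues cyclically and sends one packet per visit. Under *strict priority*, it serves the tunnels in a fixed order.

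**Theorem 3 (No Local Policy for Round Robin or Priority).** *There is an acyclic network with constant capacities that has the following property when its shared links use Round Robin, and also when they use a suitable strict priority. For each $\theta\in(4/5,1)$ there are two i.i.d. arrival processes, with rate vectors in $\Lambda^\circ\cap\theta\Lambda$, such that each is stabilized by some policy but no local policy stabilizes both. This holds even if the local policy is designed for this network.*

*Proof.* For $k=1,2$, take the tunnels
$$(s,u_k,v_k,m_k),\qquad(m_k,d),\qquad(s_k,u_k,v_k,d_k),$$
where $u_k,v_k$ are forwarders and the other nodes are routers. The links $(s,u_k)$ have capacity 1, and all other links have capacity 2. Session 0 goes from $s$ to $d$, and session $k$ goes from $s_k$ to $d_k$. In the priority version, the tunnel from $s$ comes first on $(u_k,v_k)$.

In scenario $k$, session 0 receives one packet per slot with probability $\theta$. Independently, session $k$ receives two packets with probability $\theta$. Session $3-k$ receives nothing. If session 0 is routed only through $m_{3-k}$, no packet ever has to wait, so the scenario can be stabilized. The same routing is feasible for $\theta=1$ and leaves slack on every link for $\theta<1$. Hence the rate vector lies in $\Lambda^\circ\cap\theta\Lambda$.

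Now fix a local policy. At most one session 0 packet reaches $u_k$ in a slot, and under either discipline it is forwarded in the next slot, whatever session $k$ does. The observations and decisions of $s,m_1,m_2$ therefore have the same law in both scenarios. So the expected number $n_k(t)$ of session 0 packets that cross $(u_k,v_k)$ before time $t$ is the same in both.

If both scenarios are stable, the sum of their expected backlogs is bounded along some sequence $t\to\infty$. Along it,
$$n_1(t)+n_2(t)\ge\theta t-O(1),\qquad n_k(t)+2\theta t-O(1)\le2t\quad(k=1,2),$$
where the second inequality is the capacity constraint of $(u_k,v_k)$ in scenario $k$. Thus $\theta\le4(1-\theta)$, which contradicts $\theta>4/5$. ∎

The proof also applies if routers joined by a tunnel may exchange arbitrary messages. It uses the fact that no tunnel joins the routers of session 0 to the other routers.

## VI. Conclusions

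Overlapping tunnels can be used at full throughput with only the information that BP-T needs, provided the underlay is in Case A or Case B. Under Round Robin or strict priority this is impossible in general.

The generality has two costs relative to [1]. Tunnel backlogs are bounded in terms of the fourth root of past router backlogs, not by a constant. Also, the proof uses compactness and gives no explicit delay bound. We have not treated cross traffic, networks that mix FIFO and LQF on shared links, or FIFO links with queue-dependent activation.

## Appendix A: Proof of Theorem 2

### A. Frames and Prices

Take any slot and relabel it as slot 0. Put
$$
U=\max_{i,c}Q_i^c(0)^{1/4},\quad F(t)=\sum_pF_p(t),\quad M=\lceil\max\{1,U,F(0)\}\rceil,\quad H=M^3 .
$$
The slots $0,\dots,H-1$ form a *frame*, and a bar denotes an average over them. We abbreviate $w_p=w_p(0)$, so that $w_p\le U\le M$.

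Asymptotic notation refers to $M\to\infty$. It is uniform in the state at slot 0, including $z_p(0)\in[0,R]$, in the sample path, and in $0\le t\le H$. Constants may depend on the network and its statistics.

**Lemma 4 (Changes within a Frame).** *On every sample path,*
$$F(t)=O(M),\qquad Q_i^c(t)-Q_i^c(0)=O(M^3),$$
$$Q_i^c(t)^{1/4}-Q_i^c(0)^{1/4}=O(M^{3/4}),\qquad w_p(t)-w_p=O(M^{3/4}).$$

*Proof.* A router queue grows by $O(1)$ per slot, so it stays $O(M^4)$. Lemma 1 then gives $T_p(t)=O(M)$ and $F(t)=O(M)$. By (2), each tunnel receives at most $RH+O(M)$ packets in the frame, which gives the second estimate. The others follow from $|x^{1/4}-y^{1/4}|\le|x-y|^{1/4}$. ∎

Call the frame *regular* if, for every channel state $S$ and every interval of at most $M^{3/2}$ slots in the frame, the number of slots with $S(t)=S$ is within $M^{7/8}$ of its mean. By Hoeffding's inequality, the probability that the frame is not regular, given the past, is $O(M^6e^{-2M^{1/4}})=o(1)$.

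Define the *price* of link $\ell$ by
$$
\pi_\ell(t)=X_\ell(t)/C_\ell\ \text{ in Case A},\qquad \pi_\ell(t)=\max_pX_{\ell p}(t)\ \text{ in Case B}.
$$

**Lemma 5 (Prices Certify Maximum Weight).** *In regular frames,*
$$\sum_{\ell\in p}\bar\pi_\ell\ge w_p-o(M)\quad\text{for every }p,\tag{8}$$
$$\Phi(\bar\pi)\le\sum_pw_p\bar\phi_p+o(M).\tag{9}$$

This lemma is proved in Appendix C, using an estimate from Appendix B.

### B. The Drift over a Frame

Fix $\epsilon>0$ with $\boldsymbol\lambda+2\epsilon\mathbf 1\in\Lambda$, and let $f$ be a flow satisfying (3) and (4) for this vector. Call a frame *good* if it is regular and $\bar A_i^c\le\lambda_i^c+\epsilon$ for all $(i,c)$. Given the past, a frame is good with probability $1-o(1)$.

Consider a good frame, and put $g_i^c=Q_i^c(0)^{1/4}$. Multiply (3) by $g_i^c$ and sum. Then apply (5), (8), (4) and (9), in that order:
$$
\begin{aligned}
\sum_{i,c}g_i^c\bar A_i^c+\epsilon U&\le\sum_{p,c}f_p^c\,(g_{i_p}^c-g_{j_p}^c)\le\sum_{p,c}f_p^cw_p\\
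&\le\sum_\ell\bar\pi_\ell\sum_{p\ni\ell}\sum_cf_p^c+o(M)\\
&\le\Phi(\bar\pi)+o(M)\le\sum_pw_p\bar\phi_p+o(M).
\end{aligned}\tag{10}
$$

Let $W(t)=\frac45\sum_{i,c}Q_i^c(t)^{5/4}$. By Lemma 4 and the mean value theorem,
$$W(H)-W(0)=\sum_{i,c}g_i^c\,[Q_i^c(H)-Q_i^c(0)]+o(M^4).$$
The numbers of session $c$ packets that enter and leave tunnel $p$ during the frame differ by $O(M)$. If any such packet enters, then $c$ attains the maximum in (5) in that slot, so $g_{i_p}^c-g_{j_p}^c=w_p+O(M^{3/4})$. Therefore (1) and (10) give
$$
W(H)-W(0)=H\Big(\sum_{i,c}g_i^c\bar A_i^c-\sum_pw_p\bar\phi_p\Big)+o(M^4)\le-\epsilon UM^3+o(M^4).\tag{11}
$$

Next we bound the tunnel backlogs. Each link has positive rate in some vector of $\Gamma$, so $\bar F=O(\Phi(\bar\pi))$. By (9), some slot $t$ of the frame has $F(t)\le O(U)+o(M)$. Lemmas 1 and 4, applied from that slot on, give
$$F(H)\le\kappa_1U+o(M)\tag{12}$$
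for a constant $\kappa_1>0$.

Put $V=W+\eta F^4$ with $\eta=\epsilon/(2\kappa_1^4)$. We have $U\le M$ and $\max\{U,F(0)\}\ge M-1$. By (11) and (12), there is $\xi>0$ such that every good frame with large $M$ satisfies
$$
V(H)-V(0)\le-\tfrac\epsilon2UM^3-\eta F(0)^4+o(M^4)\le-\xi M^4 .
$$

### C. Moments

Fix $k\ge1$. For large $M$, $V(0)$ is at least a positive constant times $M^4$. By Lemma 4, $|V(H)-V(0)|=O(M^4)$ in every frame. Hence $V(H)^{k+1}-V(0)^{k+1}$ is at most $-\xi M^4V(0)^k$ in a good frame, and is $O(M^4V(0)^k)$ in any frame. When $M$ is bounded, so are $V(0)$ and $V(H)$. Thus there are constants $\kappa_2,\kappa_3>0$ such that, for all $M$,
$$
\mathbb E\big[V(H)^{k+1}-V(0)^{k+1}\mid\text{past}\big]\le\kappa_2-\kappa_3M^{4k+4}.
$$

Divide time into consecutive frames with scales $M_0,M_1,\dots$. Their starting times are stopping times, so the inequality applies to each. Summing it gives $\sum_{m<n}\mathbb E\,M_m^{4k+4}=O(n)$. By Lemma 4, the sum of $Y(t)^k$ over frame $m$ is $O(M_m^{4k+3})$. The first $n$ frames cover the first $n$ slots, so $\sum_{t<n}\mathbb E\,Y(t)^k=O(n)$. ∎

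## Appendix B: Tunnels with Nearly Constant Backlogs

**Lemma 6.** *There is a constant $\kappa_0$, depending only on the network, with the following property. Fix positive integers $K,N$ with $K$ dividing $N$. Take a sequence of regular frames with $M\to\infty$. In each, take an interval $J$ of $NM$ slots, starting at slot $t_1$, over which every $F_p$ varies by $o(M)$.*

*(A) In Case A, cut $J$ into blocks $B$ of $KM$ slots. Then, for every link $\ell$,*
$$\sum_B\Big(\max_{t\in B}\pi_\ell(t)-\min_{t\in B}\pi_\ell(t)\Big)\le\big(\kappa_0\sqrt N+o(1)\big)M .$$

*(B) In Case B,*
$$\sum_{t\in J}\Phi(\pi(t))\le\sum_pF_p(t_1)\sum_{t\in J}\phi_p(t)+\big(\kappa_0\sqrt N+o(1)\big)M^2 .$$

*Proof.* Measure time from $t_1$, and divide time and packet counts by $M$. Cumulative departures from each link grow by at most $R$ per slot. By hypothesis, the cumulative input of each tunnel equals its cumulative output up to $o(M)$. By the Arzelà–Ascoli theorem, every subsequence has a further subsequence along which all scaled counts and backlogs converge uniformly on $[0,N]$ to Lipschitz functions. It suffices to prove the bounds for these limits. In the rest of this proof, $O(1)$ denotes a bound independent of $N$.

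Let $x_{\ell p}(u)=O(1)$ be the limit backlog. Let $a_{\ell p}(u),b_{\ell p}(u)\in[0,R]$ be Borel versions of its arrival and departure rates. Then $x_{\ell p}'=a_{\ell p}-b_{\ell p}$. Statements about derivatives hold almost everywhere.

The arrival rate at a link of $p$ is the departure rate from the preceding link. The arrival rate at the first link equals the departure rate from the last. Hence
$$\text{the vector }a(u)\text{ is a permutation of the vector }b(u).\tag{13}$$

**Case A.** Let $h(v)=v\log v$, with $h(0)=0$. Fix a link and drop its index. Put $x=\sum_px_p$ and $\sigma(u)=u+x(u)/C$.

Where $x>0$, work conservation and regularity give $\sum_pb_p=C$, so $\sigma'=\sum_pa_p/C$. Where $x=0$, we have $a_p=b_p$ and $\sigma'=1$. Thus $\sigma$ is Lipschitz and nondecreasing. We claim that
$$
C\int_0^Nh(\sigma')\,du\le\int_0^N\sum_p\big[h(a_p)-h(b_p)\big]du+O(1).\tag{14}
$$

*FIFO link.* The tokens present in slot $t$ are served before any others. By regularity this takes $X_\ell(t)/C+o(M)$ slots. Therefore
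$$\int_u^{\sigma(u)}b_p=x_p(u)\qquad\text{whenever }\sigma(u)<N .$$
The change of variables formula for monotone Lipschitz maps now gives $a_p=(b_p\circ\sigma)\,\sigma'$ on this range. Consequently,
$$\sum_ph(a_p)=\sigma'\sum_ph(b_p\circ\sigma)+C\,h(\sigma').$$
Integrate over this range and change variables in the first term on the right. Since $0\le\sigma(u)-u=O(1)$, each range of integration differs from $[0,N]$ by a set of measure $O(1)$. The integrands are bounded, so (14) follows.

*HLPPS link.* Where $x>0$, the definition of HLPPS and regularity give $b_p=Cx_p/x$. Let $n$ be the number of tunnels on the link. For $0<\delta\le1$ put
$$\beta_p=C\,\frac{x_p+\delta}{x+n\delta},\qquad E_\delta=\sum_p(x_p+\delta)\log\beta_p .$$
Then $E_\delta=O(1)$ uniformly in $\delta$, and $E_\delta'=\sum_p(a_p-b_p)\log\beta_p$. Since $\sum_p\beta_p=C$, the log-sum inequality gives, where $x>0$,
$$E_\delta'\le\sum_ph(a_p)-C\,h(\sigma')-\sum_pb_p\log\beta_p .$$
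Where $x=0$, both $E_\delta'$ and the integrands in (14) vanish.

Integrate over $\{x>0\}$ and let $\delta\to0$. On this set $\beta_p$ lies between $b_p$ and $C/n$ and tends to $b_p$. Hence $b_p\log\beta_p\to h(b_p)$ boundedly, and (14) follows.

*Summing over links.* By (13), the integrals on the right of (14) cancel in the sum over all links. Thus $\sum_\ell C_\ell\int_0^N h(\sigma_\ell')\le O(1)$. Let $D\ge1$ be a constant bounding all $\sigma'_\ell$. On $[0,D]$ we have
$$h(v)\ge(v-1)+\frac{(v-1)^2}{2D}.$$
Also $\sigma_\ell'-1=x_\ell'/C_\ell$ and $\int_0^Nx_\ell'=O(1)$. It follows that $\int_0^N(x_\ell')^2=O(1)$. By Cauchy–Schwarz, $\int_0^N|x_\ell'|=O(\sqrt N)$, which proves (A).

**Case B.** For $v=(v_{\ell p})\ge0$, put $\Psi(v)=\Phi\big((\max_pv_{\ell p})_\ell\big)$. In any slot, the numbers $s_{\ell p}$ of packets served satisfy
$$s\cdot v\le\max_{r\in S(t)}\sum_\ell r_\ell\max_pv_{\ell p}.$$
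For $v=(X_{\ell p}(t))$ this is an equality up to $O(1)$. Indeed, $r(t)$ attains the maximum, and a link with $\pi_\ell(t)\ge R$ serves $r_\ell(t)$ packets, all from queues of length at least $\pi_\ell(t)-R$.

Sum these relations over the slots corresponding to $[u,u+\delta]$, in which the scaled backlogs are $x(u)+O(\delta)+o(1)$. Use regularity and let $M\to\infty$. Then divide by $\delta$ and let $\delta\to0$. For almost every $u$ we obtain
$$b(u)\cdot v\le\Psi(v)\ \text{ for all }v\ge0,\qquad b(u)\cdot x(u)=\Psi(x(u)).\tag{15}$$

By (15), the function $\tau\mapsto\Psi(x(\tau))-b(u)\cdot x(\tau)$ has a minimum at $\tau=u$. The function $\Psi\circ x$ is Lipschitz, and $\|a\|_2=\|b\|_2$ by (13). Therefore
$$(\Psi\circ x)'=b\cdot(a-b)=-\tfrac12\|a-b\|_2^2 ,$$
and $\int_0^N\|a-b\|_2^2\le2\Psi(x(0))=O(1)$.

Let $\rho_p$ be the departure rate from the last link of $p$. Telescoping along the tunnel gives $|b_{\ell p}-\rho_p|=O(\|a-b\|_2)$. Hence (15) yields
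$$\Psi(x)\le\sum_p\rho_p\sum_{\ell\in p}x_{\ell p}+O(\|a-b\|_2).$$
The inner sum is constant in time and equals $\lim F_p(t_1)/M$. Integration and Cauchy–Schwarz prove (B). ∎

## Appendix C: Proof of Lemma 5

If (8) or (9) failed, it would fail by a fixed multiple of $M$ along a sequence of regular frames with $M\to\infty$. After passing to a subsequence, each $w_p/M$ converges. It thus suffices to prove (8) and (9) along such a sequence.

Call $p$ *heavy* if $\lim w_p/M>0$, and *light* otherwise. For light tunnels (8) is trivial. For a heavy tunnel, the session chosen in slot $t$ has at least $w_p(t)^4$ packets at $i_p$. This is of order $M^4$, whereas all tunnels together request $O(M)$ packets. The request is therefore met in full, and
$$F_p(t+1)\ge T_p(t)-R\qquad(p\text{ heavy},\ 0\le t<H).\tag{16}$$

Below, $K$ is a fixed positive integer. The $o(\cdot)$ terms may depend on $K$, but the constants in $O(\cdot)$ do not. Lemma 6 applies uniformly to all the intervals we use, because it can be applied to the worst one in each frame.

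### A. FIFO and HLPPS Links

**Step 1: a sample path form of Little's law.** Let $B=\{t_1,\dots,t_2-1\}$ be an interval of at most $M^{3/2}$ slots in the frame. Let $n_p(B)$ be the number of packets that are in tunnel $p$ at the start of some slot of $B$, and put $X_\ell^*=\max_{t\in B}X_\ell(t)$. For $\ell\in p$ we have
$$\sum_{t\in B}r_\ell(t)X_{\ell p}(t)\le(X_\ell^*+R)\,(n_p(B)+\Delta).\tag{17}$$

To see this, write the left side as a sum over the at most $n_p(B)$ packets, or tokens, of $p$ that wait at $\ell$ during $B$. Each contributes the total rate offered during the slots of $B$ in which it waits. Under FIFO each contribution is at most $X_\ell^*+R$, which gives (17). Under HLPPS, (17) follows because at most $n_p(B)$ packets of $p$ are served, and $\min\{r_\ell,X_\ell\}/X_\ell\ge r_\ell/(X_\ell^*+R)$ whenever $X_\ell>0$.

By regularity, each contribution is at least $C_\ell$ times its number of slots, minus $O(M^{7/8})$. Insert this in (17), divide by $C_\ell$, and sum over $\ell\in p$:
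$$
\sum_{t\in B}F_p(t)\le d_p(B)\,(n_p(B)+\Delta),\qquad d_p(B)=\sum_{\ell\in p}\max_{t\in B}\pi_\ell(t)+O(M^{7/8}).\tag{18}
$$

**Step 2: backlogs follow thresholds.** By Lemma 4, $d_p(B)\le\kappa M$ for an integer constant $\kappa$. Suppose that nothing is injected into $p$ during an interval $B$ of $2\kappa M$ slots. Then $F_p$ is nonincreasing there and $n_p(B)=F_p(t_1)$, so (18) gives
$$F_p(t_2)-\Delta\le\tfrac12\,(F_p(t_1)-\Delta).$$
Put $t_0=\lceil M^{5/4}\rceil$. For large $M$, a run of $t_0$ slots without injections therefore leaves at most $\Delta+1$ packets in the tunnel. If the last $t_0$ slots contain an injection, we apply Lemma 1 to the latest one. In both cases,
$$F_p(t)\le\max_{t-t_0\le s<t}T_p(s)+\Delta+1\qquad(t_0\le t\le H).\tag{19}$$
For light $p$ this gives $F_p(t)=o(M)$ on that range.

For heavy $p$, put $y(t)=z_p(t)+w_p^{-1/2}$ and $\gamma(t)=(1+w_p(t))^{-2}$. By Lemma 4,
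$$T_p(t)=(1+o(1))\,w_py(t),\qquad\gamma(t)=(1+o(1))\,w_p^{-2}.$$
By (7), the relative change of $y$ in one slot is
$$e(t)=\gamma(t)\,\frac{\phi_p(t)-z_p(t)}{y(t)}=O(M^{-3/2}).$$
Thus $y$ changes by a factor $1+o(1)$ over any $t_0$ slots. Moreover $w_py(t)\ge\sqrt{w_p}\to\infty$, so the additive constants in (16) and (19) are negligible. We obtain
$$F_p(t)=(1+o(1))\,w_py(t)\qquad(p\text{ heavy},\ t_0\le t\le H).\tag{20}$$
In particular, every tunnel backlog varies by $o(M)$ over any interval of $K^4M$ slots within $[t_0,H]$.

**Step 3: two averages.** Let $p$ be heavy. Summing (7) gives $\sum_t\gamma(t)(\phi_p(t)-z_p(t))=O(1)$. Multiplying by $w_p^2/H=O(1/M)$ yields
$$\bar z_p=\bar\phi_p+o(1).\tag{21}$$

Next, $\log(1+e)\ge e-e^2$ for $|e|\le1/2$. Hence
$$\sum_{t<H}e(t)\le\log\frac{y(H)}{y(0)}+O(HM^{-3})=O(\log M).$$
Since $z_p\le y$, this gives $\sum_t\gamma(t)\phi_p(t)/y(t)\le\sum_t\gamma(t)+O(\log M)$. Multiplying again by $w_p^2/H$,
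$$\frac1H\sum_{t<H}\frac{\phi_p(t)}{y(t)}\le1+o(1).\tag{22}$$

**Step 4: proof of (9).** For heavy $p$, (20) and (21) give $\bar F_p=w_p\bar\phi_p+o(M)$. For light $p$ both sides are $o(M)$. In Case A we have $\Phi(\bar\pi)=\sum_\ell\bar X_\ell=\sum_p\bar F_p$, so (9) follows.

**Step 5: proof of (8).** Let $p$ be heavy. Tile $[t_0,H)$ with intervals of $K^4M$ slots, discarding the remainder, and cut each interval into $K^3$ blocks of $KM$ slots. The blocks cover a fraction $1-o(1)$ of the frame. Write $\langle\cdot\rangle$ for an average over all blocks. Lemma 6(A) with $N=K^4$ gives
$$\langle d_p(B)\rangle\le\sum_{\ell\in p}\bar\pi_\ell+O(M/K)+o(M).\tag{23}$$

For a block $B=\{t_1,\dots,t_2-1\}$, put
$$\nu_B=\frac1{KM}\sum_{t\in B}\frac{\phi_p(t)}{y(t)}.$$
By (22), $\langle\nu_B\rangle\le1+o(1)$. We have $n_p(B)\le\sum_{t\in B}\phi_p(t)+F_p(t_2)$. Using (20), the slow variation of $y$, and $w_p\le M$, we get
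$$n_p(B)+\Delta\le(1+o(1))\,KM\,y(t_1)\,(\nu_B+1/K),$$
$$\sum_{t\in B}F_p(t)=(1+o(1))\,KM\,y(t_1)\,w_p .$$
Now (18) gives $d_p(B)\ge(1-o(1))\,w_p/(\nu_B+1/K)$. By Jensen's inequality,
$$\langle d_p(B)\rangle\ge(1-o(1))\frac{w_p}{1+1/K}\ge w_p-\frac MK-o(M).$$
Combine this with (23) and divide by $M$. Letting $M\to\infty$ and then $K\to\infty$ proves (8).

### B. LQF Links with MaxWeight Activation

Here $T_p(t)=w_p+o(M)$ throughout the frame. For $t\ge1$ we have $F_p(t)\ge w_p-o(M)$, by (16) if $p$ is heavy and trivially if it is light. Since $\sum_{\ell\in p}\pi_\ell(t)\ge F_p(t)$, this proves (8).

For (9), put
$$\hat T_p=1+\max_{t\le H}T_p(t)=w_p+o(M),\qquad G_p(t)=\max\{F_p(t),\hat T_p\}.$$
By Lemma 1, $G_p$ is nonincreasing. Also $G_p=O(M)$, and $F_p(t)=G_p(t)-o(M)$ for $t\ge1$.

Tile $[1,H)$ with blocks $B=\{t_1,\dots,t_2-1\}$ of $KM$ slots, discarding the remainder. Call a block *calm* if $G_p(t_1)-G_p(t_2)\le\sqrt M$ for all $p$. Only $O(\sqrt M)$ blocks are not calm, so the calm blocks cover a fraction $1-o(1)$ of the frame.

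In a calm block each $F_p$ varies by $o(M)$, and
$$F_p(t_1)\sum_{t\in B}\phi_p(t)\le w_p\sum_{t\in B}\phi_p(t)+o(M^2).\tag{24}$$
To verify (24), suppose first that $G_p(t_2)=\hat T_p$. Then $F_p(t_1)\le\hat T_p+\sqrt M=w_p+o(M)$, which suffices. Otherwise $F_p=G_p>\hat T_p$ throughout the block. Then nothing is injected, at most $\sqrt M$ packets leave, and the left side of (24) is $O(M^{3/2})$.

Apply Lemma 6(B) with $N=K$, and then (24), to each calm block. In the remaining slots $\Phi(\pi(t))=O(M)$. Since $\Phi$ is convex,
$$
\Phi(\bar\pi)\le\frac1H\sum_{t<H}\Phi(\pi(t))\le\sum_pw_p\bar\phi_p+\frac{\kappa_0M}{\sqrt K}+o(M).
$$
Divide by $M$, let $M\to\infty$, and then let $K\to\infty$. This proves (9). ∎

## References

[1] G. S. Paschos and E. Modiano, "Throughput optimal routing in overlay networks," arXiv:1409.1739, 2014.

[2] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Trans. Automatic Control*, 1992.

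[3] N. M. Jones, G. S. Paschos, B. Shrader and E. Modiano, "An overlay architecture for throughput optimal multipath routing," *ACM MobiHoc*, 2014.

[4] A. Rai, R. Singh and E. Modiano, "A distributed algorithm for throughput optimal routing in overlay networks," arXiv:1612.05537.

[5] R. Singh and E. Modiano, "Optimal routing for delay-sensitive traffic in overlay networks," arXiv:1703.07419.

[6] Q. Liang and E. Modiano, "Optimal network control in partially-controllable networks," arXiv:1901.01517.

[7] B. Liu, Q. Liang and E. Modiano, "Tracking MaxWeight: Optimal control for partially observable and controllable networks," *IEEE/ACM Trans. Networking*, 2023.

[8] L. Massoulié and J. Roberts, "Bandwidth sharing: Objectives and algorithms," *IEEE/ACM Trans. Networking*, 2002.

[9] J. Mo and J. Walrand, "Fair end-to-end window-based congestion control," *IEEE/ACM Trans. Networking*, 2000.

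[10] N. S. Walton, "Utility optimization in congested queueing networks," arXiv:0908.3787.

[11] F. P. Kelly, A. K. Maulloo and D. K. H. Tan, "Rate control for communication networks: Shadow prices, proportional fairness and stability," *J. Operational Research Society*, 1998.

[12] B. Birnbaum, N. R. Devanur and L. Xiao, "Distributed algorithms via gradient descent for Fisher markets," *ACM EC*, 2011.

[13] M. Bramson, "Convergence to equilibria for fluid models of FIFO queueing networks," *Queueing Systems*, 1996.

[14] M. Bramson, "Convergence to equilibria for fluid models of head-of-the-line proportional processor sharing queueing networks," *Queueing Systems*, 1996.

[15] J. Anselmi, B. D'Auria and N. Walton, "Closed queueing networks under congestion: Nonbottleneck independence and bottleneck convergence," *Mathematics of Operations Research*, 2013.

[16] M. Bramson, B. D'Auria and N. Walton, "Stability and instability of the MaxWeight policy," arXiv:1909.10825.

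[17] D. Shah and D. Wischik, "Switched networks with maximum weight policies: Fluid approximation and multiplicative state space collapse," *Annals of Applied Probability*, 2012.

[18] L. Georgiadis, M. J. Neely and L. Tassiulas, "Resource allocation and cross-layer control in wireless networks," *Foundations and Trends in Networking*, 2006.
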